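\documentclass{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Z}{\mathbf Z}
\newcommand{\dgh}{d_{\mathcal{GH}}}
\newcommand{\sgh}{S_{\mathcal{GH}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The semidefinite relaxation of the Gromov-Hausdorff distance determines three-dimensional shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Villar, Bandeira, Blumberg and Ward relaxed the Gromov-Hausdorff distance to a semidefinite program whose value is a pseudometric. This value can vanish on non-isometric spaces. We prove that, as soon as one of the two spaces lies in $\R^3$, the Gromov-Hausdorff distance is bounded by a fixed power of the relaxed distance. The constants are absolute and no genericity is assumed. In particular, the relaxation is a metric on isometry classes of compact subsets of $\R^3$, and it induces the Gromov-Hausdorff topology. A similar bound holds for the Gromov-Wasserstein distance. Finally, for point clouds near any closed surface or solid without an axis of revolution, we show that the relaxation approximates the Gromov-Wasserstein distance within a factor independent of the number of points, and that a single row of the semidefinite solution gives the matching.
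\end{abstract}

\maketitle

\section{Introduction}

The Gromov-Hausdorff distance \cite{gromov81} measures how far two compact metric spaces are from being isometric. Since it uses only pairwise distances, it is a natural way to compare point clouds \cite{memoli05}, and so is its weighted counterpart, the Gromov-Wasserstein distance \cite{memoli11}. Both are defined by hard non-convex optimization problems.

Villar, Bandeira, Blumberg and Ward \cite{VBBW} studied a semidefinite programming (SDP) relaxation of these distances, close to the one in \cite{kezurer15}; a weighted version appears in \cite{CNKS}. They showed that its value is a pseudometric, began the study of the topology it induces, and used it to classify teeth represented by point clouds in $\R^3$. The relaxed distance is a lower bound, so a large value certifies that two shapes are different. Using it as a distance between shapes requires the converse: a small value should mean that the shapes are close. For general metric spaces this is false.

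Two kinds of partial converse are known. Convex relaxations of matching problems are exact near generic inputs, under assumptions on the gaps between distances or eigenvalues \cite{VBBW, ABK, Ling}. These gaps close as a shape is sampled more finely. There is also a combinatorial description of the zero set. The SDP fails to distinguish two graphs exactly when the two-dimensional Weisfeiler-Leman test does \cite{MRV}, and this test identifies every finite subset of $\R^3$ \cite{DKRPB}. That argument rests on exact equalities between distances, and gives no estimate for noisy or resampled data.

In this paper we prove the converse for all three-dimensional shapes. If $X\subset\R^3$ is compact, $Y$ is any compact metric space, and both have diameter at most $1$, then the relaxed distance $\hat d$ of \cite{VBBW} satisfies
\[
\hat d(X,Y)\le \dgh(X,Y)\le C\,\hat d(X,Y)^{\gamma}
\]
with absolute constants $C,\gamma>0$ (Theorem~\ref{thm:gh} and Corollary~\ref{cor:top}). Theorem~\ref{thm:gw} is the corresponding statement for the Gromov-Wasserstein distance. To our knowledge these are the first guarantees for this SDP that hold for all point clouds in $\R^3$, uniformly in their size. They fail in $\R^6$, and the linear constraints alone do not suffice in $\R^3$. The exponents we obtain are very small. However, near any non-planar shape that has a point moved by all of its nontrivial symmetries, the Gromov-Wasserstein bound for $p=2$ holds with exponent $1$ (Theorem~\ref{thm:linear}). There the SDP is a constant-factor approximation algorithm, and a solution of any rank is rounded by taking its best row.

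The proof has two main ingredients. The first is a product rule for feasible points of the SDP, a quantitative form of the argument with completely positive maps in \cite{MRV}. The second is a stable form of the reconstruction from an empty cone in \cite{DKRPB}, which we carry out around a fixed axis, as is done for exact data in \cite{GMRV}. There are other ways to approximate the Gromov-Hausdorff distance in low dimension. A search over rigid motions gives a H\"older approximation \cite{memoli08}, and a constant factor is attainable in the plane \cite{Majhi}. Our results concern the general-purpose convex program, which is given neither the coordinates nor the dimension.

\section{Background}

For metric spaces $X$ and $Y$ write $\Gamma(x,y,x',y')=|d_X(x,x')-d_Y(y,y')|$. The Gromov-Hausdorff distance between compact spaces is
\[
\dgh(X,Y)=\frac12\inf_{R}\ \sup_{(x,y),(x',y')\in R}\Gamma(x,y,x',y'),
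\]
where $R\subset X\times Y$ ranges over correspondences, that is, relations that project onto both factors.

A \emph{weighted space} is a finite metric space with a probability measure; points of mass zero are discarded. A \emph{cloud} is a weighted subset of $\R^3$ with the Euclidean metric. We identify a cloud with its measure, and call it \emph{centered} if its mean is $0$. For $1\le p<\infty$, the Gromov-Wasserstein distance between weighted spaces $(X,\mu)$ and $(Y,\nu)$ is
\begin{equation}\label{eq:gw}
D_p(X,Y)=\min_\pi\ \frac12\Big(\iint \Gamma^p\,d\pi\,d\pi\Big)^{1/p},
\end{equation}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. It satisfies the triangle inequality \cite{memoli11}. For clouds, $D_p(X,Y)\le W_p(g\mu,\nu)$ for every $g\in O(3)$, where $W_p$ is the Wasserstein distance.

For a signed measure $\omega$ of total mass zero, $\|\omega\|$ is the supremum of $\int\varphi\,d\omega$ over $1$-Lipschitz functions $\varphi$. Thus $W_1(\mu,\nu)=\|\mu-\nu\|$. We write $B(x,r)$ for a closed ball and $\B$ for the closed unit ball of $\R^3$. The notation $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$.

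\section{Semidefinite relaxations of couplings and maps}

Call a matrix \emph{doubly nonnegative} if it is positive semidefinite and has nonnegative entries.

\begin{definition}
A relaxed coupling of $(X,\mu)$ and $(Y,\nu)$ is a doubly nonnegative matrix $\Z$, with rows and columns indexed by $X\times Y$, such that
\[
\sum_{y,y'}\Z_{xy,x'y'}=\mu(x)\mu(x'),\qquad \sum_{x,x'}\Z_{xy,x'y'}=\nu(y)\nu(y').
\]
We regard $\Z$ as the law of a random quadruple $(x,y,x',y')$, write $\E$ for its expectation, and set
\[
S_p(X,Y)=\frac12\min_{\Z}\,(\E\,\Gamma^p)^{1/p}.
\]
\end{definition}

A coupling $\pi$ gives the relaxed coupling $\pi\pi^\top$, so $S_p\le D_p$. Write a relaxed coupling as the Gram matrix of real vectors $v_{xy}$. The vectors $\mu(x)^{-1}\sum_y v_{xy}$ have all inner products equal to $1$, so they all equal one unit vector, namely $v_0=\sum_{x,y}v_{xy}$. The same holds with $X$ and $Y$ exchanged. Thus
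\begin{equation}\label{eq:vectors}
\sum_y v_{xy}=\mu(x)v_0,\qquad \sum_x v_{xy}=\nu(y)v_0 .
\end{equation}
Consequently $\pi(x,y)=\ip{v_{xy}}{v_0}$ is a coupling, and
\begin{equation}\label{eq:rows}
\sum_{y'}\Z_{xy,x'y'}=\pi(x,y)\mu(x'),\qquad \sum_{x'}\Z_{xy,x'y'}=\pi(x,y)\nu(y').
\end{equation}
In particular every nonzero row of $\Z$, once normalized, is a coupling of $\mu$ and $\nu$.

For spaces without weights we relax a pair of maps, as in the modified Gromov-Hausdorff distance of \cite{memoli12}.

\begin{definition}
A relaxed map from a finite metric space $X$ to a finite metric space $Y$ is a doubly nonnegative matrix $\Z$ indexed by $X\times Y$ such that $\sum_{y,y'}\Z_{xy,x'y'}=1$ for all $x,x'$. Its distortion is
\[
\max_{x,x'}\sum_{y,y'}\Z_{xy,x'y'}\,\Gamma(x,y,x',y').
\]
We let $\sgh(X,Y)$ be the least $s$ for which there are relaxed maps in both directions with distortion at most $2s$.
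\end{definition}

As before, the Gram vectors of a relaxed map satisfy $\sum_y v_{xy}=v_0$ for a unit vector $v_0$ independent of $x$. Both $S_p^p$ and $\sgh$ are values of semidefinite programs of polynomial size.

The distances $\tilde d_{\mathcal A,p}$ of \cite[\S3]{VBBW} are defined for three feasible sets $\mathcal A=\mathcal{GH},\operatorname{Reg},\operatorname{Sur}$. For $p=\infty$ the objective is half the maximum of $\Gamma$ on the support of $\Z$. Their extension $\hat d_{\mathcal A,\infty}$ to compact spaces is obtained from finer and finer nets of equal cardinality \cite[\S4.3]{VBBW}. The next lemma shows that lower bounds for $S_p$ and $\sgh$ apply to these distances.

\begin{lemma}\label{lem:compare}
The function $\sgh$ is a pseudometric and $\sgh\le\dgh$, so it extends by continuity to compact metric spaces. For each of the three sets $\mathcal A$ we have $\sgh\le \hat d_{\mathcal A,\infty}$. If $|X|=|Y|$ and the weights are uniform, then $S_p\le\tilde d_{\mathcal A,p}$.
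\end{lemma}

\begin{proof}
We compose as in \cite[\S4.1]{VBBW}. Relaxed maps with Gram vectors $v_{xy}$ and $w_{yz}$ give a relaxed map with Gram vectors $\sum_y v_{xy}\otimes w_{yz}$, whose distortion is at most the sum of the two distortions. A correspondence contains the graph of a map in each direction, so $\sgh\le\dgh$.

Let $|X|=|Y|=n$, with repeated points allowed. An element of $\mathcal A$ is a doubly nonnegative matrix
$\left[\begin{smallmatrix}\hat\Z&\mathbf z\\ \mathbf z^\top&1\end{smallmatrix}\right]$
with $\hat\Z\mathbf 1=n\mathbf z$, in which all the sums $\sum_{y,y'}\hat\Z_{xy,x'y'}$ and $\sum_{x,x'}\hat\Z_{xy,x'y'}$ are at least $1$. Put $s=\mathbf 1^\top\mathbf z$. Semidefiniteness gives $s^2\le \mathbf 1^\top\hat\Z\mathbf 1=ns$. Hence the entries of $\hat\Z$ add up to at most $n^2$, and all those sums equal $1$. So $\hat\Z$ is a relaxed map in both directions and $n^{-2}\hat\Z$ is a relaxed coupling. This gives $S_p\le\tilde d_{\mathcal A,p}$ and $\sgh\le\tilde d_{\mathcal A,\infty}$, and the latter passes to limits of nets.
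\end{proof}

Two examples show what a converse must use. In both, $X$ and $Y$ are sets of $n$ unit vectors with uniform weights. Let $A_t$ and $A'_t$ be the $0/1$ matrices of the pairs with inner product $t$ in $X$ and in $Y$. They will have the same number $N_t$ of ones, and we set
\begin{equation}\label{eq:example}
\Z=n^{-2}\sum_t A_t\otimes A'_t/N_t .
\end{equation}
This matrix is supported where $\Gamma=0$.

\begin{remark}
The linear constraints do not suffice in $\R^3$; examples of this kind are due to \cite{PC, LWHZ}. Let $X=\{\pm a_1,\pm a_2,\pm a_3\}$ with $\ip{a_i}{a_j}=1/4$ for $i\ne j$, and define $Y$ in the same way with $-1/4$. Every point of either set sees the same multiset of inner products, so \eqref{eq:example} satisfies \eqref{eq:rows} with $\pi$ uniform. But only $X$ contains three points with pairwise inner products $1/4$.
\end{remark}

\begin{remark}
The full SDP does not suffice in $\R^6$; compare \cite{DKRPB, MRV}. The Shrikhande graph and the $4\times4$ rook's graph are non-isomorphic strongly regular graphs with the same parameters. Embed each in its six-dimensional eigenspace, so that adjacent vertices have inner product $1/3$ and other distinct vertices $-1/3$. Let $E_j,E'_j$ be the spectral projections of the two graphs, of rank $m_j$. The families $A_t/\sqrt{N_t}$ and $E_j/\sqrt{m_j}$ are orthonormal bases of one space, and the change of basis is the same for both graphs. So \eqref{eq:example} equals $n^{-2}\sum_j E_j\otimes E'_j/m_j\succeq0$, and $S_p=\sgh=0$.
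\end{remark}

\section{Rigidity of relaxed couplings}

In this section we show that a relaxed coupling of small cost yields a rigid motion. We first prove that such a coupling nearly preserves products of kernels, which gives access to triples of points. We then show that one well-chosen triple determines a cloud, and combine the two facts.

\subsection{A product rule}

Fix a relaxed coupling $\Z$. For kernels $A\colon X\times X\to\mathbb C$ and $A'\colon Y\times Y\to\mathbb C$ put
\[
[A,A']=\big(\E\,|A(x,x')-A'(y,y')|^2\big)^{1/2}.
\]
This is a seminorm on pairs of kernels, and is invariant under transposition. For kernels bounded by $1$ it is subadditive under entrywise products. A function of one variable is regarded as a kernel that does not depend on its second argument. Kernels act as integral operators on $L^2(\mu)$ and $L^2(\nu)$, and we write
\[
(A*B)(x,x')=\int A(x,z)B(z,x')\,d\mu(z)
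\]
for their composition, and likewise on $Y$.

\begin{lemma}\label{lem:product}
If $|A|\le1$ and $|B'|\le 1$ pointwise, then $[A*B,A'*B']\le[A,A']+[B,B']$.
\end{lemma}

\begin{proof}
Let $v_{xy}(a)$ be the coordinates of the Gram vectors. Define $K_a\colon L^2(\nu)\to L^2(\mu)$ by
\[
(K_af)(x)=\mu(x)^{-1}\sum_y v_{xy}(a)f(y).
\]
Nonnegativity of the entries, the bound $2|f(y)f(y')|\le|f(y)|^2+|f(y')|^2$ and \eqref{eq:rows} give
\[
\sum_a\|K_af\|^2=\sum_x\frac1{\mu(x)}\sum_{y,y'}\Z_{xy,xy'}f(y)\overline{f(y')}\le\sum_{x,y}\pi(x,y)|f(y)|^2=\|f\|^2 .
\]
The adjoints $K_a^*$ have the same form with $X$ and $Y$ exchanged. Hence
\begin{equation}\label{eq:contraction}
\sum_aK_a^*K_a\preceq I,\qquad \sum_aK_aK_a^*\preceq I .
\end{equation}
The operator $\sum_aK_aA'K_a^*$ has kernel $\E[A'(y,y')\mid x,x']$, so
\begin{equation}\label{eq:pairing}
\E\,\overline{A(x,x')}A'(y,y')=\sum_a\operatorname{Trace}(A^*K_aA'K_a^*).
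\end{equation}
Let $M=(I-\sum_a K_aK_a^*)^{1/2}$ and $M'=(I-\sum_a K_a^*K_a)^{1/2}$. Expanding the squares and using \eqref{eq:pairing} shows that $[A,A']$ is the Hilbert-Schmidt norm of the tuple of operators
\[
\partial(A,A')=\big((AK_a-K_aA')_a,\ AM,\ M'A'\big).
\]
Writing composition as juxtaposition, we have
\[
\partial(AB,A'B')=\big((A(BK_a-K_aB'))_a,\ ABM,\ 0\big)+\big(((AK_a-K_aA')B')_a,\ 0,\ M'A'B'\big).
\]
The operator norms of $A$ and $B'$ are at most $1$. So the first tuple has norm at most $[B,B']$ and the second at most $[A,A']$.
\end{proof}

Taking $B=B'=1$ shows that integrating out a variable does not increase the seminorm.

For two clouds in $\B$, define the \emph{defect} of $\Z$ to be
\[
\big(\E\,(\ip{x}{x'}-\ip{y}{y'})^2\big)^{1/2}+\big(\E\,(|x|^2-|y|^2)^2\big)^{1/2}.
\]
A relaxed coupling can be pushed forward along a map defined on $Y$, by adding the vectors $v_{xy}$ over each fiber. The next lemma uses this to reduce to the case of two clouds.

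\begin{lemma}\label{lem:euclid}
Let $X$ be a centered cloud and $Y$ a weighted space, both of diameter at most $1$. Suppose that $\E\,\Gamma^2\le\delta^2\le1$.
\begin{enumerate}
\item[(a)] If $Y$ is a centered cloud, then $\Z$ has defect $\lesssim\delta$.
\item[(b)] In general there is a map $\iota\colon Y\to\B$ such that $D_1(Y,\iota_*\nu)\lesssim\sqrt\delta$ and the pushforward of $\Z$ has defect $\lesssim\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $Y$ put
\[
n'(y)=\int d_Y(y,\cdot)^2d\nu-\frac12\iint d_Y^2\,d\nu\,d\nu,\qquad G'(y,y')=\frac12\big(n'(y)+n'(y')-d_Y(y,y')^2\big).
\]
On $X$ the same formulas give $n(x)=|x|^2$ and $G(x,x')=\ip{x}{x'}$. Since $[d_X^2,d_Y^2]\le2\delta$, Lemma~\ref{lem:product} gives $[n,n']\lesssim\delta$ and $[G,G']\lesssim\delta$. This proves (a).

For (b), let $\tilde n(y)=\E[\,|x|^2\mid y]$ and $\tilde G(y,y')=\E[\ip{x}{x'}\mid y,y']$. Conditional expectations are best approximations in $L^2$, so $[n,\tilde n]\lesssim\delta$ and $[G,\tilde G]\lesssim\delta$. The operator $\tilde G=\sum_aK_a^*GK_a$ is positive semidefinite.

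Let $(\lambda_i,\varphi_i)$ and $(\tilde\lambda_j,\psi_j)$ be real orthonormal eigensystems of $G$ and $\tilde G$. List the eigenvalues in decreasing order and pad them with zeros, so that $\lambda_i=0$ for $i>3$. By \eqref{eq:pairing},
\[
\E\,G\tilde G=\sum_{i,j}\lambda_i\tilde\lambda_jP_{ij},\qquad P_{ij}=\sum_a\ip{\varphi_i}{K_a\psi_j}^2 .
\]
By \eqref{eq:contraction} the matrix $P$ is doubly substochastic, so $\E\,G\tilde G\le\sum_i\lambda_i\tilde\lambda_i$. As in the Hoffman-Wielandt inequality, it follows that
\begin{equation}\label{eq:hw}
\sum_i(\lambda_i-\tilde\lambda_i)^2\le[G,\tilde G]^2\lesssim\delta^2 .
\end{equation}
Define $\iota(y)=(\tilde\lambda_j^{1/2}\psi_j(y))_{j\le3}$. By \eqref{eq:hw} the discarded part of $\tilde G$ has $L^2$ norm $\lesssim\delta$. Hence
\[
\E\,(\ip{x}{x'}-\ip{\iota y}{\iota y'})^2\lesssim\delta^2 .
\]
By \eqref{eq:rows} and the Cauchy-Schwarz inequality, $|\iota y|^2\le\tilde G(y,y)\le\tilde n(y)\le1$. Moreover
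\[
\E\,(\tilde n(y)-|\iota y|^2)=\sum_{i\le3}(\lambda_i-\tilde\lambda_i)\lesssim\delta .
\]
Thus $\E\,\big||x|^2-|\iota y|^2\big|\lesssim\delta$, which gives the bound on the defect.

These estimates also give $\E\,\big||x-x'|^2-|\iota y-\iota y'|^2\big|\lesssim\delta$. Using $|a-b|\le|a^2-b^2|^{1/2}$ for $a,b\ge0$, together with $\E\,\Gamma\le\delta$, we get $\E\,\big|d_Y(y,y')-|\iota y-\iota y'|\big|\lesssim\sqrt\delta$. Since $(y,y')$ has law $\nu\otimes\nu$, the graph of $\iota$ shows that $D_1(Y,\iota_*\nu)\lesssim\sqrt\delta$.
\end{proof}

\subsection{Recovering a cloud from two folds}

For a cloud $\mu$ in $\B$ and $u,u'\in\B$, define the \emph{profile}
\[
P_\mu(u,u')=\text{the law of }\big(\ip{u}{z},\ \ip{u'}{z},\ |z|^2\big)\text{ for }z\sim\mu .
\]
It describes $\mu$ folded along the plane spanned by $u$ and $u'$. Two folds need not determine $\mu$. They do if the wedge between the two planes is empty, which is the idea of \cite{DKRPB}. We need a version that tolerates errors in both position and mass.

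Fix $0<\Delta\le1/2$ and a subset $H$ of the support of $\mu$ with $\mu(H)\ge1-\Delta$. Call a pair $(u_0,u_1)\in\B^2$ \emph{admissible} if $|u_0|\ge\Delta$, and either $u_1$ is at distance at least $\Delta$ from the line $\R u_0$ or no point of $H$ is.

\begin{lemma}\label{lem:folds}
For every admissible pair $(u_0,u_1)$ there is a point $u_2\in H$ with the following property. Let $\nu$ be a cloud in $\B$, and let $w_0,w_1,w_2\in\B$ satisfy
\[
|\ip{u_i}{u_j}-\ip{w_i}{w_j}|\le\Delta^{20}\quad(0\le i,j\le2),\qquad W_1\big(P_\mu(u_0,u_i),P_\nu(w_0,w_i)\big)\le\Delta^{20}\quad(i=1,2).
\]
Then some $g\in O(3)$ satisfies $|gu_i-w_i|\lesssim\Delta$ for all $i$, and $W_1(g\mu,\nu)\lesssim\Delta$.
\end{lemma}

\begin{proof}
Use cylindrical coordinates $(t,\rho,\theta)$ about the axis $\R u_0$. If $\rho<\Delta$ on $H$, take any $u_2\in H$. Otherwise $\rho(u_1)\ge\Delta$, and we measure $\theta\in(-\pi,\pi]$ from $u_1$. Among the points of $H$ with $\rho\ge\Delta$ and $|\theta|\ge\Delta^2$, let $u_2$ minimize $|\theta|$. Orient $\theta$ so that $\beta:=\theta(u_2)$ is positive. If there are no such points, take any $u_2\in H$ and put $\beta=\pi$. In either case,
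\begin{equation}\label{eq:empty}
H\text{ has no point with }\rho\ge\Delta\text{ and }\Delta^2\le|\theta|<\beta .
\end{equation}

Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ in operator norm. The polar decompositions of the matrices with columns $u_i$ and $w_i$ therefore give $g\in O(3)$ with $|gu_i-w_i|\lesssim\Delta^{10}$. Replace $\nu$ by $g^{-1}\nu$ and put $\omega=\mu-\nu$. We must show that $\|\omega\|\lesssim\Delta$.

For each $i\in\{1,2\}$, the hypothesis now gives a coupling $(z,z')$ of $\mu$ and $\nu$ under which
\[
|\ip{u_0}{z-z'}|+|\ip{u_i}{z-z'}|+\big||z|^2-|z'|^2\big|
\]
has mean $\lesssim\Delta^{10}$. Then $|t-t'|$ and $|\rho^2-\rho'^2|$ have mean $\lesssim\Delta^9$. If $\rho<\Delta$ on $H$, then $\rho$, and hence $\rho'$, has mean $\lesssim\Delta$. In that case we are done, since $|z-z'|\le|t-t'|+\rho+\rho'$.

We turn to the other case. If $\rho(u_i)\ge\Delta$, the projections of $z$ and $z'$ to the plane spanned by $u_0$ and $u_i$ differ by $\lesssim\Delta^8$ in mean. So do their squared distances to that plane, and the distances themselves differ by $\lesssim\Delta^4$. Hence $|\int\psi\,d\omega|\lesssim\Delta^4\operatorname{Lip}(\psi)$ for every $\psi$ invariant under the reflection in that plane.

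Let $\sigma_j$ be the reflection $\theta\mapsto2j\beta-\theta$. We have shown that $\|\omega+\sigma_0\omega\|\lesssim\Delta^4$ and $\|\omega+\sigma_1\omega\|\lesssim\Delta^4$; note that $\sigma_1=\sigma_0$ if $\beta=\pi$. The map $U=\sigma_1\sigma_0$ is the rotation by $2\beta$, and $\sigma_j=U^j\sigma_0$. By the triangle inequality,
\begin{equation}\label{eq:words}
\|\omega-U^j\omega\|+\|\omega+\sigma_j\omega\|\lesssim(j+1)\Delta^4\qquad(j\ge0).
\end{equation}
Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. We bound $\int\varphi\,d\omega$ according to the size of $\beta$.

\emph{Suppose that $\Delta^2\le\beta\le\Delta$.} Replace $\varphi$ by the average of $\varphi\circ U^j$ over $0\le j<\lfloor\pi/\beta\rfloor$. By \eqref{eq:words} the integral changes by $\lesssim\Delta^4/\beta\le\Delta^2$. On $\B$ this average is within $O(\beta)$ of the mean of $\varphi$ over all rotations about the axis. That mean is $1$-Lipschitz and $\sigma_0$-invariant. So $|\int\varphi\,d\omega|\lesssim\Delta$.

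\emph{Suppose that $\beta>\Delta$.} We fold $\varphi$ into a single wedge by subtracting functions invariant under the $\sigma_j$. Let $J=\lceil\pi/\beta\rceil-1$. For $0\le j\le J$ let $V_j$ be the closed wedge $j\beta\le\theta\le(j+1)\beta$, with angles read modulo $2\pi$. These wedges are convex. Since $\pi\le(J+1)\beta<2\pi$, they have disjoint interiors and cover the half-space $0\le\theta\le\pi$.

Let $\varphi_J$ equal $\varphi-\varphi\circ\sigma_0$ on this half-space and $0$ elsewhere. Then $\varphi_J$ is $2$-Lipschitz, while $\varphi-\varphi_J$ is $1$-Lipschitz and $\sigma_0$-invariant. By descending induction we define continuous functions $\varphi_j$ that vanish outside $V_0\cup\dots\cup V_j$, agree with $\varphi_J$ on $V_0\cup\dots\cup V_{j-1}$, and are $2(J-j+1)$-Lipschitz on $V_j$.

Given $\varphi_j$ with $j\ge1$, let $\psi_j$ equal $\varphi_j$ on $V_j$, equal $\varphi_j\circ\sigma_j$ on $V_{j-1}$, and vanish elsewhere. Since $\varphi_j$ vanishes on the wall $\theta=(j+1)\beta$, the function $\psi_j$ is continuous. It is $\sigma_j$-invariant and $O(1/\beta)$-Lipschitz, and $\varphi_{j-1}=\varphi_j-\psi_j$ has the required properties. We obtain
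\[
\varphi=(\varphi-\varphi_J)+\sum_{j=1}^J\psi_j+\varphi_0 .
\]
By \eqref{eq:words}, the terms other than $\varphi_0$ contribute $\lesssim\Delta^4/\beta^3\le\Delta$ to $|\int\varphi\,d\omega|$.

It remains to bound the contribution of $\varphi_0$. Put $\chi=|\varphi_0|+|\varphi_0|\circ\sigma_0$. This function is $\sigma_0$-invariant and $O(1/\beta)$-Lipschitz. It vanishes for $\theta=0$ and for $|\theta|\ge\beta$, and $\chi\lesssim\rho|\theta|/\beta$ for $|\theta|<\beta$. Thus $\chi\lesssim1$ on $\B$, and $\chi\lesssim\Delta$ on $H$ by \eqref{eq:empty}. Hence $\int\chi\,d\mu\lesssim\Delta$. By invariance, $\int\chi\,d\nu\lesssim\Delta+\Delta^4/\beta\lesssim\Delta$ as well. Therefore $|\int\varphi_0\,d\omega|\lesssim\Delta$.
\end{proof}

\subsection{Kernels that detect rigid motions}

From now on $\Delta\le\Delta_0$, where $\Delta_0$ is a sufficiently small absolute constant. Put
\[
\epsilon=\Delta^{21},\qquad r=\epsilon^4,\qquad H=\{u\in\operatorname{supp}\mu:\ \mu(B(u,r))\ge r^4\}.
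\]
The ball $\B$ is a union of $O(r^{-3})$ sets of diameter at most $r$. Those that meet $\operatorname{supp}\mu\setminus H$ have mass less than $r^4$. So $\mu(H)\ge1-\Delta$, and admissibility will refer to this set $H$.

\begin{proposition}\label{prop:test}
Let $\Z$ be a relaxed coupling of defect at most $\delta$ between clouds $\mu$ and $\nu$ in $\B$, and let $(u_0,u_1)$ be admissible. There are kernels $T,T'$ with values in $[0,1]$ such that:
\begin{enumerate}
\item[(a)] $[T,T']\lesssim\delta/r$.
\item[(b)] $T(x,x')\ge r^4$ whenever $|x-u_0|\le r$ and $|x'-u_1|\le r$.
\item[(c)] If $T'(y,y')>0$, then some $g\in O(3)$ satisfies $|gu_0-y|+|gu_1-y'|+W_1(g\mu,\nu)\lesssim\Delta$. The same holds with $T$ and $\mu$ in place of $T'$ and $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K=\lceil1/\epsilon\rceil$. Let $F_\mu(u,u')$ be the vector whose entries are $|u|^2$, $|u'|^2$, $\ip{u}{u'}$ and the Fourier coefficients of the profile,
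\[
\int e^{i(k_1\ip{u}{z}+k_3|z|^2)}\,e^{ik_2\ip{z}{u'}}\,d\mu(z),\qquad k\in\mathbb Z^3\cap[-K,K]^3 .
\]
Define $F_\nu$ in the same way. There are $O(K^3)$ entries, each $O(K)$-Lipschitz, so $F_\mu$ is $O(K^{5/2})$-Lipschitz for the Euclidean norm. Each Fourier coefficient is a composition of two kernels of modulus $1$. Each of these, paired with its counterpart for $\nu$, has seminorm $\lesssim K\delta$. Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:features}
\E\,|F_\mu(x,x')-F_\nu(y,y')|^2\lesssim K^5\delta^2 .
\end{equation}
We also have
\begin{equation}\label{eq:jackson}
W_1\big(P_\mu(u,u'),P_\nu(w,w')\big)\lesssim K^{-1}+|F_\mu(u,u')-F_\nu(w,w')| .
\end{equation}
Indeed, a $1$-Lipschitz function on $[-1,1]^3$ that vanishes at $0$ extends to a $2\pi$-periodic function that is $O(1)$-Lipschitz. By Jackson's theorem it is uniformly within $O(1/K)$ of a trigonometric polynomial with frequencies in $[-K,K]^3$. The coefficients of this polynomial have $\ell^2$ norm $O(1)$.

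Take $u_2\in H$ from Lemma~\ref{lem:folds}. Let $b\colon[0,\infty)\to[0,1]$ be the $\epsilon^{-1}$-Lipschitz function that equals $1$ on $[0,\epsilon]$ and $0$ on $[2\epsilon,\infty)$. For $0\le i<j\le2$ set
\[
A_{ij}(x,x')=b\big(|F_\mu(x,x')-F_\mu(u_i,u_j)|\big),\qquad A'_{ij}(y,y')=b\big(|F_\nu(y,y')-F_\mu(u_i,u_j)|\big).
\]
Define
\[
T(x,x')=A_{01}(x,x')\int A_{02}(x,z)A_{12}(x',z)\,d\mu(z),
\]
and define $T'$ likewise from the $A'_{ij}$ and $\nu$.

By \eqref{eq:features}, $[A_{ij},A'_{ij}]\lesssim\epsilon^{-7/2}\delta\le\delta/r$, and (a) follows from Lemma~\ref{lem:product}. Since $K^{5/2}r\lesssim\epsilon^{3/2}$, we have $A_{ij}=1$ on $B(u_i,r)\times B(u_j,r)$. Together with $u_2\in H$ this gives (b).

If $T'(w_0,w_1)>0$, there is a point $w_2$ with $|F_\nu(w_i,w_j)-F_\mu(u_i,u_j)|<2\epsilon$ for all $i<j$. By \eqref{eq:jackson} and the choice of $\epsilon$, the hypotheses of Lemma~\ref{lem:folds} hold. This proves (c) for $T'$, and the same argument with $\nu=\mu$ proves it for $T$.
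\end{proof}

\section{Topological properties of the relaxed distances}

We now prove the main theorems, first with weights and then without.

\subsection{Comparison with the Gromov-Wasserstein distance}

\begin{theorem}\label{thm:gw}
There is an absolute constant $\alpha\in(0,1]$ with the following property. Let $X$ be a cloud in $\R^3$ and $Y$ any weighted space, both of diameter at most $1$. Then for $1\le p<\infty$,
\[
S_p(X,Y)\le D_p(X,Y)\lesssim S_p(X,Y)^{\alpha/p}.
\]
\end{theorem}

\begin{proof}
We first show that clouds $\mu,\nu$ in $\B$ with a relaxed coupling of defect at most $\delta$, where $\delta>0$, satisfy
\begin{equation}\label{eq:core}
\min_{g\in O(3)}W_1(g\mu,\nu)\lesssim\delta^{1/840}.
\end{equation}
Put $\Delta=\delta^{1/840}$, so that $\delta=r^{10}$. We may assume that $\Delta$ is smaller than any given absolute constant.

If $H\subset B(0,\Delta)$, then $\E|x|\le2\Delta$ and $\E|y|\le2\Delta+\sqrt\delta$, and \eqref{eq:core} holds. Otherwise there is an admissible pair $(u_0,u_1)\in H^2$. By Proposition~\ref{prop:test}(b), $T\ge r^4$ on a set of $\mu\otimes\mu$-measure at least $r^8$. Thus $[T,0]\ge r^8$, whereas $[T,T']\lesssim r^9$ by part (a). So $T'$ is not identically zero, and part (c) gives \eqref{eq:core}.

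Now center $X$ and take an optimal relaxed coupling for $S_1=S_1(X,Y)$. Since $\Gamma\le1$, we have $\E\,\Gamma^2\le2S_1$. Lemma~\ref{lem:euclid}(b), inequality \eqref{eq:core} and the triangle inequality give $D_1\lesssim S_1^{\alpha}$ with $\alpha=1/3360$. Finally, $S_1\le S_p$ and $(2D_p)^p\le2D_1$.
\end{proof}

\subsection{Comparison with the Gromov-Hausdorff distance}

Relaxed maps come with no measures, and the Gromov-Hausdorff distance is sensitive to single points. We therefore need weights that the relaxed maps nearly preserve and that charge every small ball. We use minimizers of the energy with kernel $e^{-d/\eta}$, which are the measures of maximum diversity of \cite{LM}.

\begin{theorem}\label{thm:gh}
There is an absolute constant $\gamma>0$ with the following property. Let $X\subset\R^3$ be compact and let $Y$ be any compact metric space, both of diameter at most $1$. Then
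\[
\sgh(X,Y)\le\dgh(X,Y)\lesssim\sgh(X,Y)^{\gamma}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compare} we may assume that $X$ and $Y$ are finite. Suppose that there are relaxed maps in both directions with distortion at most $\delta$, where $\delta>0$ is sufficiently small. Let $v_{yx}$ be the Gram vectors of the map from $Y$ to $X$. Let $\E_{y,y'}$ denote expectation over $(x,x')$ with law $\ip{v_{yx}}{v_{y'x'}}$. Set
\[
\tau=\delta^{1/44},\qquad \eta=\tau^{\alpha/13},\qquad s=\sqrt\eta,\qquad \kappa=6\sqrt\delta/\eta .
\]
Then $\tau\le\eta$ and $\sqrt\kappa\lesssim\tau^{21/2}$.

\emph{Step 1: $Y$ is nearly a subset of a Hilbert space.} Put $\Psi(y)=\sum_x x\otimes v_{yx}$ and $\tilde d(y,y')=|\Psi(y)-\Psi(y')|$. The law of $x$ under $\E_{y,y'}$ does not depend on $y'$, so
\[
\tilde d(y,y')^2=\E_{y,y'}|x-x'|^2-\tfrac12\E_{y,y}|x-x'|^2-\tfrac12\E_{y',y'}|x-x'|^2 .
\]
Hence $|\tilde d^{\,2}-d_Y^2|\le3\delta$ and $|\tilde d-d_Y|\le2\sqrt\delta$.

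\emph{Step 2: choice of weights.} For a scalar or vector-valued measure $\lambda$ on $X$, define the energy
\[
\mathcal E(\lambda)=\sum_{x,x'}e^{-|x-x'|/\eta}\ip{\lambda(x)}{\lambda(x')}.
\]
Define it on $Y$ in the same way, using $\tilde d$. By Schoenberg's theorem the kernel $e^{-|a-b|/\eta}$ is positive definite on Hilbert space, so both energies are nonnegative. Let $I_X$ and $I_Y$ be their minima over probability measures, and let $\nu$ attain $I_Y$. Write
\[
\sum_y\nu(y)v_{yx}=\mu(x)v_0+e(x),\qquad e(x)\perp v_0 .
\]
Then $\mu$ is a probability measure on $X$ and $\sum_xe(x)=0$. Computing the energy of both sides gives
\[
\mathcal E(\mu)+\mathcal E(e)=\sum_{y,y'}\nu(y)\nu(y')\,\E_{y,y'}e^{-|x-x'|/\eta}\le I_Y+\kappa/2 .
\]
The same computation for the relaxed map from $X$ to $Y$, applied to a minimizer on $X$, gives $I_Y\le I_X+\kappa/2$. Therefore
\begin{equation}\label{eq:energy}
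\mathcal E(e)\le\kappa,\qquad \mathcal E(\mu)\le I_X+\kappa,\qquad I_Y\ge I_X-\kappa .
\end{equation}

\emph{Step 3: every ball is charged.} Partition $X$ into $O(\eta^{-3})$ sets of diameter at most $\eta$. The Cauchy-Schwarz inequality then gives $I_X\gtrsim\eta^3$.

Let $\lambda$ be $\mu$ or $\nu$, and let $z$ be any point of the corresponding space. Let $V(z)$ be the integral against $\lambda$ of the kernel with one argument fixed at $z$. Write $\mathbf 1_z$ for the unit mass at $z$. Since $\lambda$ minimizes the energy up to $\kappa$, for $0\le t\le1$ we have
\[
\mathcal E(\lambda)-\kappa\le\mathcal E\big((1-t)\lambda+t\mathbf 1_z\big)\le\mathcal E(\lambda)+2t\big(V(z)-\mathcal E(\lambda)\big)+2t^2 .
\]
Taking $t=\sqrt\kappa$ gives $V(z)\ge\mathcal E(\lambda)-2\sqrt\kappa\gtrsim\eta^3$. On the other hand $V(z)\le\lambda(B(z,s))+e^{-s/(2\eta)}$, where on $Y$ the ball is taken for $d_Y$ and we use Step 1. So there is an $m\gtrsim\eta^3$ such that
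\begin{equation}\label{eq:balls}
\mu(B(x,s))\ge m\quad\text{and}\quad\nu(B(y,s))\ge m\qquad\text{for all }x\in X,\ y\in Y.
\end{equation}

\emph{Step 4: an exact relaxed coupling.} Let $(\psi_q)_{q\in\tau\mathbb Z^3}$ be a smooth nonnegative partition of unity, obtained by rescaling and translating a fixed function, with $\psi_q$ supported in $B(q,2\tau)$. Let $Q$ be the set of the $N\lesssim\tau^{-3}$ points $q$ for which $\psi_q$ is not identically zero on $X$. Put
\[
w_{qy}=(1-\tau)\sum_x\psi_q(x)v_{yx}+\frac\tau Nv_0,\qquad e_q=(1-\tau)\sum_x\psi_q(x)e(x),
\]
and $\mu'(q)=(1-\tau)\int\psi_q\,d\mu+\tau/N$. Then
\[
\sum_qw_{qy}=v_0,\qquad \sum_y\nu(y)w_{qy}=\mu'(q)v_0+e_q,\qquad \sum_qe_q=0 .
\]
Moreover $\ip{w_{qy}}{w_{q'y'}}\ge\tau^2/N^2$ and $|w_{qy}|\le1$.

The Fourier transform of $e^{-|x|/\eta}$ on $\R^3$ is $8\pi\eta^3(1+\eta^2|\xi|^2)^{-2}$. By the Cauchy-Schwarz inequality on the Fourier side and \eqref{eq:energy},
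\[
|e_q|^2\lesssim\mathcal E(e)\,\eta^{-3}\int(1+|\xi|^2)^2|\hat\psi_q(\xi)|^2d\xi\lesssim\kappa\,\eta^{-3}\tau^{-1}\lesssim\tau^{17}.
\]
For small $\delta$ this gives $3|e_q|\le\tau^2/N^2$. So subtracting $e_q$ from each $w_{qy}$ changes every inner product by at most $\tau^2/N^2$. The vectors $\nu(y)(w_{qy}-e_q)$ therefore have nonnegative inner products and satisfy \eqref{eq:vectors}. They define a relaxed coupling of $(Q,\mu')$ and $(Y,\nu)$.

To bound its cost, fix $y$ and $y'$. The numbers $\ip{w_{qy}}{w_{q'y'}}$ are the law of a pair $(q,q')$ produced as follows. Draw $(x,x')$ as in $\E_{y,y'}$. Then move each point independently, with probability $1-\tau$ to a point of $Q$ within $2\tau$, and otherwise to a uniform point of $Q$. The expected distortion is $\lesssim\delta+\tau$. Subtracting the $e_q$ changes this law by at most $\tau^2$ in $\ell^1$. Hence $S_1((Q,\mu'),(Y,\nu))\lesssim\tau$.

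We have $\operatorname{diam}Q\le2$ and $W_1(\mu,\mu')\lesssim\tau$. After rescaling, Theorem~\ref{thm:gw} and the triangle inequality yield a coupling $\pi$ of $\mu$ and $\nu$ with
\[
\iint\Gamma\,d\pi\,d\pi\lesssim\tau^\alpha=\eta^{13}.
\]

\emph{Step 5: a correspondence.} Let $R$ consist of the pairs $(x,y)$ with $\pi(B(x,2s)\times B(y,2s))\ge m^2$. By \eqref{eq:balls} and a packing argument, each space is covered by at most $1/m$ balls of radius $2s$. Using \eqref{eq:balls} again, we see that $R$ is a correspondence. For $(x,y),(x',y')\in R$, averaging over the two products of balls gives
\[
\Gamma(x,y,x',y')\le8s+m^{-4}\iint\Gamma\,d\pi\,d\pi\lesssim s .
\]
Thus $\dgh(X,Y)\lesssim s=\delta^{\alpha/1144}$.
\end{proof}

\subsection{The induced topology}

\begin{corollary}\label{cor:top}
Let $\hat d$ be $\sgh$ or any of the distances $\hat d_{\mathcal A,\infty}$ of \cite{VBBW}. Under the hypotheses of Theorem~\ref{thm:gh} we have $\hat d\le\dgh\lesssim\hat d^{\,\gamma}$. For every compact $X\subset\R^3$ and all compact metric spaces $Y$ and $Y_k$:
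\begin{enumerate}
\item[(a)] $\hat d(X,Y)=0$ if and only if $Y$ is isometric to $X$.
\item[(b)] $\hat d(X,Y_k)\to0$ if and only if $\dgh(X,Y_k)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\sgh\le\hat d\le\dgh$ by Lemma~\ref{lem:compare} and \cite[\S4.4]{VBBW}. Also $|\operatorname{diam}X-\operatorname{diam}Y|\le2\sgh(X,Y)$, so the diameters in (b) are bounded. Rescale and apply Theorem~\ref{thm:gh}.
\end{proof}

\section{Rounding by rows: a constant-factor approximation}

A difficulty noted in \cite[\S5]{VBBW} is that solutions of high rank are not easily rounded. By \eqref{eq:rows}, every nonzero row of $\Z$ is a multiple of a coupling, so one can evaluate the objective \eqref{eq:gw} on each normalized row and keep the best. We show that near most shapes this loses only a constant factor.

Let $\mu_0$ be a centered probability measure on $\R^3$, not necessarily finitely supported, whose support has diameter at most $1$. Its symmetries are the $g\in O(3)$ with $g\mu_0=\mu_0$. Call $\mu_0$ \emph{regular} if its support spans $\R^3$ and contains a point fixed by no symmetry other than the identity.

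This holds whenever the symmetry group is finite and the support is not contained in finitely many planes through the origin. An infinite closed subgroup of $O(3)$ contains all rotations about some axis. So the area measure of a closed surface and the volume measure of a solid are regular, unless they have an axis of revolution. Bilateral and polyhedral symmetries are allowed.

\begin{theorem}\label{thm:linear}
For every regular $\mu_0$ there are constants $c_0,C_0>0$ with the following property. Let $(X,\mu)$ and $(Y,\nu)$ be centered clouds of diameter at most $1$, of any cardinalities, with $W_1(\mu,\mu_0)\le c_0$. Then every relaxed coupling $\Z$ has a normalized row $\pi'$ such that, for some $g\in O(3)$,
\[
\Big(\int|x'-gy'|^2\,d\pi'(x',y')\Big)^{1/2}\le C_0\,(\E\,\Gamma^2)^{1/2}.
\]
In particular $S_2(X,Y)\le D_2(X,Y)\le2C_0\,S_2(X,Y)$, and the best row of an optimal $\Z$ solves \eqref{eq:gw} for $p=2$ within a factor $2C_0$.
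\end{theorem}

\begin{proof}
In this proof $c$ and $C$ denote positive constants that depend only on $\mu_0$. Put $\delta=(\E\,\Gamma^2)^{1/2}$. By Lemma~\ref{lem:euclid}(a), the defect of $\Z$ is $\lesssim\delta$. We will use Proposition~\ref{prop:test} at one fixed scale to attach a frame to each point.

Choose $u_0\in\operatorname{supp}\mu_0$ fixed by no nontrivial symmetry. We may take $u_0\ne0$, because if $0$ has this property then every point does. Complete $u_0$ to a basis $u_0,a_1,a_2$ by points of the support. Fix $\eta>0$ such that any three vectors within $2\eta$ of these have determinant at least $c$ in absolute value.

By compactness of $O(3)$, we have $\|g-I\|\le\eta$ whenever $|gu_0-u_0|+W_1(g\mu_0,\mu_0)$ is small enough. We can therefore fix $\Delta\le\min(\Delta_0,\eta)$, depending only on $\mu_0$, so that the following hold when $W_1(\mu,\mu_0)\le\Delta$. The pairs $(u_0,a_1)$ and $(u_0,a_2)$ are admissible. Their kernels $T_i,T'_i$ from Proposition~\ref{prop:test} satisfy, by part (c),
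\begin{equation}\label{eq:local}
|x-u_0|\le r\ \text{ and }\ T_i(x,z)>0\quad\Longrightarrow\quad|z-a_i|\le2\eta .
\end{equation}
Now choose $c_0\le\Delta$ so small that $\mu$ gives mass at least $c$ to each of the balls of radius $r$ about $u_0$, $a_1$ and $a_2$.

Let $Q(x)$ be the $3\times3$ matrix with rows
\[
q_0(x)=x,\qquad q_i(x)=\int T_i(x,z)\,z\,d\mu(z)\quad(i=1,2),
\]
and define $Q'(y)$ likewise from $T'_i$ and $\nu$. For $x\in B(u_0,r)$, Proposition~\ref{prop:test}(b) and \eqref{eq:local} show that $q_i(x)$ is a vector within $2\eta$ of $a_i$, multiplied by a scalar in $[c,1]$. Hence $\|Q(x)^{-1}\|\le C$ on this ball.

Write $G(x,x')=\ip{x}{x'}$. The coordinates of $Q(x)x'$ are the kernels $G$, $T_1*G$ and $T_2*G$. The entries of $Q(x)Q(x)^\top$ are $|x|^2$ and
\[
\ip{q_i(x)}{q_j(x)}=\int\ip{q_i(x)}{z}\,T_j(x,z)\,d\mu(z)\qquad(0\le i\le2,\ 1\le j\le2).
\]
The same formulas hold on $Y$. Lemma~\ref{lem:product} and Proposition~\ref{prop:test}(a) give
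\[
\E\Big(|Q(x)x'-Q'(y)y'|^2+\|Q(x)Q(x)^\top-Q'(y)Q'(y)^\top\|^2\Big)\le C\delta^2 .
\]
The event $x\in B(u_0,r)$ has probability at least $c$. So there is a pair $(x,y)$ in this event, of positive probability, given which the conditional expectation of the same quantity is at most $C\delta^2$. Let $\pi'$ be the conditional law of $(x',y')$. It is the normalized row of $\Z$ indexed by $(x,y)$.

The matrix $L=Q(x)^{-1}Q'(y)$ satisfies
\[
\int|x'-Ly'|^2d\pi'\le C\delta^2,\qquad\|LL^\top-I\|\le C\delta .
\]
By the second bound, all singular values of $L$ are within $C\delta$ of $1$. So $\|L-g\|\le C\delta$ for some $g\in O(3)$, and the first claim follows. The others follow because the objective \eqref{eq:gw} at $\pi'$, for $p=2$, is at most $(\int|x'-gy'|^2d\pi')^{1/2}$.
\end{proof}

\begin{remark}
We have not optimized the exponents in Theorems~\ref{thm:gw} and~\ref{thm:gh}. We do not know whether $D_2/S_2$ is bounded over all pairs of clouds in $\R^3$. Theorem~\ref{thm:linear} leaves out clouds that approach a planar shape, a shape of revolution, or a shape carried by the mirrors and axes of its own symmetry group. Whether the relaxation separates all point clouds in $\R^4$ and $\R^5$ is also left open; see \cite{DKRPB} for the corresponding question about the Weisfeiler-Leman test.
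\end{remark}

\end{document}
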